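# The level-wise price of non-crossing quantile estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** Dette and Volgushev showed that local constant and local linear estimates of a smooth conditional distribution function can be turned into non-crossing quantile curves with no asymptotic loss at any fixed level. We determine how far such a guarantee extends to general initial estimates. Suppose that $N$ ordered quantiles are estimated with arbitrarily dependent errors. If every mean-squared error is at most $\sigma^2$, the smallest worst-case mean-squared error at a single level that a non-crossing correction can guarantee is $\{\frac12\log N+O(1)\}\sigma^2$. If every error is $\mathcal N(0,\sigma^2)$, it is $\{2+o(1)\}\sigma^2\log\log N$. Isotonic regression attains both bounds, and rearrangement attains neither. For centred, jointly normal errors with known covariance matrix, a new correction at most doubles every one-sided tail probability, and the constant 2 is optimal. For distributions on $[0,1]$ whose density lies between $\frac12$ and $\frac32$ and has derivative bounded by 1, the best non-crossing inversion of an estimate with pointwise mean-squared error $\sigma^2$ loses a factor of order $\log\log(1/\sigma)$ in the worst case.

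*Keywords*: Conditional distribution; Crossing quantile curves; Isotonic regression; Minimax lower bound; Rearrangement

## 1. Introduction

Regression quantiles (Koenker and Bassett, 1978) are usually estimated for several probability levels at once, but they are often used one at a time. A medical reference limit or a value at risk depends on a single curve, and its user gains nothing from accuracy at other levels. Since separately fitted curves may cross, it is natural to ask what the removal of crossings does to each individual curve.

Many methods produce non-crossing curves (see for example He (1997), Hall *et al.* (1999) and Bondell *et al.* (2010)). Dette and Volgushev (2008) took an estimate $\hat F_x$ of the conditional distribution function $F_x$, which need not be monotone, fixed a distribution function $G$ and used a smoothed version of

$$\hat q_p(x)=G^{-1}\Big[\int I\{\hat F_x(y)\le p\}\,\mathrm dG(y)\Big].\tag{1.1}$$

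For local constant and local linear $\hat F_x$ they proved that, at each fixed $p$, this estimate has the asymptotic bias and variance of ordinary inversion. Their remark 7 indicates that the same transfer holds for any asymptotically normal initial estimate, subject to technical assumptions.

Chernozhukov *et al.* (2009, 2010) obtained a guarantee of a different kind: neither rearrangement nor isotonic regression increases the $L^q$-distance to the true monotone function. This holds for every initial estimate and every sample size, but it aggregates over the levels. One would like a guarantee that is both universal and level-wise. It would be particularly useful when the initial estimates are fitted or tuned level by level, so that only their individual risks are known.

The purpose of this paper is to show that no method has such a guarantee, and to find the size of the unavoidable loss. We call the worst-case factor by which a correction inflates the largest level-wise mean-squared error its *price*. Table 1 summarizes the results for $N$ levels and arbitrary ordered targets.

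**Table 1.** Price of non-crossing as $N\to\infty$

| Information on the initial errors | Best correction | Rearrangement |
|---|---|---|
| Mean-squared errors at most $\sigma^2$ | $\frac12\log N+O(1)$ | $N$ |
| Each error $\mathcal N(0,\sigma^2)$ | $\sim2\log\log N$ | $\sim2\log N$ |
| Also jointly normal, covariance known | at most 2 | $\sim2\log N$ |

Section 2 defines the corrections, including a new one that gives the last row of the table. Section 3 states these bounds, a corresponding result for the inversion problem (1.1) with smooth distributions, and a result for estimates that may use the whole sample. All theorems are proved in Appendix A.

The closest finite sample results that we know are those of Lee (1981) and Kelly (1989), by which isotonic regression improves every co-ordinate when the errors are independent and normal. Quantile estimates from one sample are dependent, and this changes the answer. We discuss these and other connections in Section 4.

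## 2. Non-crossing corrections of an initial estimate

Fix $x$ and levels $p_1<\dots<p_N$, where $N\ge2$, and put $\theta_k=F_x^{-1}(p_k)$. Then $\theta$ is an arbitrary element of

$$\Theta=\{\theta\in\mathbb R^N:\theta_1\le\dots\le\theta_N\}.$$

An initial estimate is a random vector $Z=\theta+e$. A *correction* is a measurable map $T:\mathbb R^N\to\Theta$, which may depend on the known quantities $N$ and $\sigma$. We consider two classes of error distributions,

$$\mathcal E_1=\{E[e_k^2]\le\sigma^2\text{ for all }k\},\qquad \mathcal E_2=\{e_k\sim\mathcal N(0,\sigma^2)\text{ for all }k\}.$$

Neither restricts the dependence between levels. The price of $T$ is

$$\rho(T,\mathcal E)=\sigma^{-2}\sup_{\theta\in\Theta}\,\sup_{e\in\mathcal E}\,\max_{k}E[\{T_k(\theta+e)-\theta_k\}^2].\tag{2.1}$$

For the uncorrected estimate the right-hand side equals 1.

The *rearrangement* $T^{\mathrm R}$ sorts the co-ordinates of $Z$. Order statistics are monotone in $Z$ and commute with the addition of constants, so

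$$|T_k^{\mathrm R}-\theta_k|\le\max_j|e_j|.\tag{2.2}$$

*Isotonic regression* is given by

$$T^{\mathrm I}_k=\max_{i\le k}\min_{j\ge k}\frac{Z_i+\dots+Z_j}{j-i+1}=\min_{j\ge k}\max_{i\le k}\frac{Z_i+\dots+Z_j}{j-i+1}\tag{2.3}$$

(see Robertson *et al.* (1988), chapter 1).

Our third correction uses a positive semidefinite matrix $\Sigma$. For $i\le j$, let $w^{ij}$ minimize $w^{\mathrm T}\Sigma w$ among the probability vectors that are supported on $\{i,\dots,j\}$, and define

$$T_k^\Sigma=\max_{i\le k}\min_{j\ge k}\,(w^{ij})^{\mathrm T}Z.\tag{2.4}$$

As $k$ increases, the maximum runs over a larger set and the minimum over a smaller set. Hence $T^\Sigma\in\Theta$. Like the other two corrections, $T^\Sigma$ leaves an ordered vector unchanged.

*Remark 1.* One may also take $\theta_k=F_x(y_k)$ for thresholds $y_1<\dots<y_N$. Without smoothing, the discretized estimate of Dette and Volgushev (2008) counts the values $\hat F_x(y_k)$ that do not exceed $p$. Its inverse, which is the monotone estimate of their remark 6, is the rearrangement of these values.

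## 3. Sharp bounds for the price

### 3.1. Arbitrary ordered targets

**Theorem 1.** For every $N\ge2$,

$$\tfrac12\log N-\tfrac12\le\inf_T\rho(T,\mathcal E_1)\le\rho(T^{\mathrm I},\mathcal E_1)\le\tfrac12\log N+1,$$

whereas $\rho(T^{\mathrm R},\mathcal E_1)=N$. The lower bound remains valid if the initial estimates are required to be unbiased.

For the 99 percentiles, for example, isotonic regression has price at most 3.3, no correction has price below 1.79, and rearrangement has price 99. Exact normality at each level reduces the order of the price, but it does not make it bounded.

**Theorem 2.** As $N\to\infty$,

$$\{2-o(1)\}\log\log N\le\inf_T\rho(T,\mathcal E_2)\le\rho(T^{\mathrm I},\mathcal E_2)\le2\log(1+\log N)+2,$$

whereas $\rho(T^{\mathrm R},\mathcal E_2)=\{2+o(1)\}\log N$.

*Remark 2.* The lower bound is proved for the error truncated at a multiple of $\sigma(\log\log N)^{1/2}$. Errors of this order therefore occur with probability bounded away from 0. Thus no correction preserves even the rate of convergence uniformly.

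The price becomes bounded if the joint distribution is known and used.

**Theorem 3.** Let $e\sim\mathcal N(0,\Sigma)$, with an arbitrary known covariance matrix $\Sigma$.

(a) For all $\theta\in\Theta$, all $k$ and all $u>0$,

$$P(T_k^\Sigma-\theta_k>u)\le2P(e_k>u),\qquad P(T_k^\Sigma-\theta_k<-u)\le2P(e_k<-u).\tag{3.1}$$

In particular $E[(T_k^\Sigma-\theta_k)^2]\le2\Sigma_{kk}$.

(b) For every $c<2$ there are $N$ and $\Sigma$ such that no correction satisfies inequalities (3.1), for all $\theta$, $k$ and $u$, with $c$ in place of 2.

*Remark 3.* Theorem 3 compares each level with its own variance, so a precise central quantile is protected from imprecise extreme quantiles. Isotonic regression has no bound of this kind, even for equal variances. To see this, take $\theta=0$. Counting down from $N$, form blocks of lengths $L,L^2,\dots,L^L$, with $L$ as large as possible, and add any remaining indices to the last block. Let the error equal $g_l$ on block $l$, where the $g_l$ are independent and $\mathcal N(0,\sigma^2)$. Equation (2.3) gives

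$$T_N^{\mathrm I}\ge\max_lg_l-\frac{2}{L-1}\max_l|g_l|,$$

so its mean-squared error is at least $\{2-o(1)\}\sigma^2\log\log N$.

*Remark 4.* Normality is needed only for the constant. If $E[(a^{\mathrm T}e)^4]\le(a^{\mathrm T}\Sigma a)^2$ for all $a\in\mathbb R^N$, then $E[(T_k^\Sigma-\theta_k)^2]\le C\Sigma_{kk}$ with an absolute constant $C$ (see Appendix A.4).

### 3.2. Inversion of a smooth distribution function

The least favourable targets in theorems 1 and 2 have a jump. We now turn to the problem of Dette and Volgushev (2008), in which the distribution has a smooth positive density and the initial estimate must be both inverted and monotonized.

For an integer $s\ge1$, let $\mathcal F_s$ consist of the $s$ times continuously differentiable functions $F$ on $[0,1]$ with

$$F(0)=0,\qquad F(1)=1,\qquad \tfrac12\le F'\le\tfrac32,\qquad |F^{(r)}|\le1\quad(2\le r\le s).$$

An initial estimate is a measurable process $\hat F$ with $E[\{\hat F(y)-F(y)\}^2]\le\sigma^2$ for all $y\in[0,1]$. Define

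$$\rho_s(\sigma)=\sigma^{-2}\inf_Q\,\sup_{F\in\mathcal F_s}\,\sup_{\hat F}\,\sup_{0<p<1}E[\{Q(p)-F^{-1}(p)\}^2],$$

where the infimum is over all rules that turn $\hat F$ into a non-decreasing function $Q$.

**Theorem 4.** As $\sigma\to0$,

$$\rho_1(\sigma)\asymp\log(1/\sigma),\qquad \rho_s(\sigma)\asymp\log\log(1/\sigma)\quad\text{for each fixed }s\ge2.$$

The same orders hold if the task is to turn $\hat F$ into a non-decreasing estimate of $F$ itself.

*Remark 5.* The operator (1.1) does not attain the optimal order for $s\ge2$. Let $F$ and $G$ be uniform on $[0,1]$. For the dyadic numbers $t=2^{-l}$ in $[\sigma^{1/2},\frac18]$, take disjoint events with probabilities $\sigma^2/(9t^2)$. On the event that belongs to $t$, let

$$\hat F(y)=y+3t\,I(\tfrac12-2t\le y<\tfrac12-t),$$

and otherwise let $\hat F=F$. All pointwise mean-squared errors are at most $\sigma^2$. On the event that belongs to $t$, the integral in equation (1.1) equals $p-t$ whenever $|p-\frac12|\le t$. The estimated median is therefore $\frac12-t$. This remains so after smoothing in $p$ with a symmetric kernel on $[-1,1]$ and a bandwidth $h_d\le\sigma^{1/2}$.

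Each $t$ contributes $\sigma^2/9$ to the risk. For $\sigma\asymp n^{-2/5}$ and the bandwidths of Dette and Volgushev (2008), the price is thus at least of order $\log n$, whereas the optimum is of order $\log\log n$.

*Remark 6.* The loss in theorem 4 is caused by rare large errors, and it disappears under a higher moment. Let $G$ be uniform, $F\in\mathcal F_1$ and $q=F^{-1}(p)$. The error of estimate (1.1) is at most

$$\int_0^1I\{|\hat F(y)-F(y)|\ge|y-q|/2\}\,\mathrm dy.$$

If $E|\hat F(y)-F(y)|^r\le\sigma^r$ for all $y$ and some $r>2$, the inequalities of Minkowski and Markov bound its $L^2$-norm by $\int\min\{1,(2\sigma/|u|)^{r/2}\}\,\mathrm du=O(\sigma)$.

### 3.3. Estimates that use the whole sample

A correction sees only the initial estimate, and one might hope to avoid the loss by returning to the data. Consider any model for independent and identically distributed observations, with a target $\theta(P)\in\Theta$. Let

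$$R(n)=\inf_{\hat\theta}\sup_P\max_kE_P[\{\hat\theta_k-\theta_k(P)\}^2]$$

be the minimax risk for $n$ observations, and let $R^\uparrow(n)$ be the same quantity for estimates with values in $\Theta$.

**Theorem 5.**

(a) In every model, $R^\uparrow(2rn)\le16R(n)$ for all integers $r\ge2$ with $2^r\ge1+\log N$.

(b) Let $N=2^D$, $n\ge1$ and $0<\varepsilon<1$. There is a model in which $R(n)\le\varepsilon$, but $R^\uparrow(mn)\ge1/32$ for all positive integers $m\le\log D/\log(1/\varepsilon)$.

Thus a factor of order $\log\log N$ in the sample size always brings non-crossing estimates within a constant of the unrestricted risk, and no smaller order suffices in general. The model in part (b) is artificial. Its role is to show that access to the data does not by itself remove the loss.

## 4. Relation to rearrangements and order-restricted estimation

The following points place the results among earlier work and indicate their limits.

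(a) Our lower bounds do not conflict with theorem 1 of Dette and Volgushev (2008), which concerns particular initial estimates and a fixed smooth distribution. They show that a uniform version of the transfer principle needs more than marginal normality, or more than smoothness and a bound on the mean-squared error, whichever correction is used. Further limit theory for rearrangements was developed by Chernozhukov *et al.* (2010) and Anevski and Fougères (2019), and for flat targets by Dette *et al.* (2026). That work describes a given operator, whereas our lower bounds cover all corrections.

(b) The contraction inequalities of Chernozhukov *et al.* (2009), and those of Yang and Barber (2019) for isotonic regression, control a norm of the whole error vector. In definition (2.1) the maximum lies outside the expectation, and $L^q$-contraction yields only the bound $N$ in $\mathcal E_1$. Rearrangement and isotonic regression share this contraction property, yet by theorem 1 their prices differ exponentially.

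(c) Theorem 2 shows that the results of Lee (1981) and Kelly (1989) cannot be extended to arbitrarily dependent errors with normal marginals, even with another estimate and an arbitrary constant. Order-restricted estimates of correlated normal means were studied by Hwang and Peddada (1994) and Peddada *et al.* (2005). The feature of estimate (2.4) that matters here is that its weights minimize the variance *subject to being non-negative*. We know of no earlier level-wise bound that is uniform in $N$ and $\Sigma$.

(d) Some devices in the proofs come from other areas. Weighting pairs of step functions by their reciprocal distance is borrowed from the lower bound of Høyer *et al.* (2002) for quantum search in an ordered list. Making each corrected value depend on few inputs, as we do for theorem 4, is the idea of local monotonicity reconstruction (Saks and Seshadhri, 2010). Medians of independent estimates go back to Nemirovsky and Yudin (1983).

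(e) Two questions remain open. We have not determined the price for jointly normal errors with unknown correlations, for which theorem 2 gives only an upper bound. Also, the constant 2 in theorem 3 is shown to be optimal for one-sided tail probabilities, but not for the mean-squared error.

## Appendix A: Proofs

### A.1. A representation of the isotonic error

Bounding the two sides of equation (2.3) separately would lose a factor 2 in theorem 1. The following lemma uses a single nested family of intervals, chosen according to $\theta$.

**Lemma 1.** Fix $\theta\in\Theta$ and $k$. There are convex combinations $\tilde e(v)$, $1\le v\le N$, of $e_1,\dots,e_N$, with coefficients that are piecewise constant in $v$ and do not depend on $e$, such that for every $e$ there is an $s\in[1,N]$ with

$$T_k^{\mathrm I}(\theta+e)-\theta_k=\bar e(s):=\frac1s\Big\{e_k+\int_1^s\tilde e(v)\,\mathrm dv\Big\}.$$

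*Proof.* We may assume that $\theta_k=0$. Identify each vector with the step function that takes its $j$th value on $(j-1,j]$. We grow an interval $I_s$ of length $s$ from $I_1=(k-1,k]$ to $I_N=(0,N]$ in three stages, some of which may be empty.

First extend it, one end at a time, over all cells on which $\theta=0$. Next move both ends outwards at speeds that keep $\int_{I_s}\theta=0$. This is possible because $\theta<0$ beyond the left end and $\theta>0$ beyond the right end. When one end has reached the boundary, move the other alone.

The two speeds are piecewise constant and sum to 1, so the mean of $e$ over $I_s$ has the form $\bar e(s)$. By construction, every point of $[0,k-1]$ is the left end of some $I_s$ with $\int_{I_s}\theta\le0$. Every point of $[k,N]$ is the right end of some $I_s$ with $\int_{I_s}\theta\ge0$.

Let $i$ attain the maximum in the first formula of equation (2.3). Then $\int_{i-1}^b(Z-T_k^{\mathrm I})\ge0$ for all integers $b\in[k,N]$, and by linear interpolation for all real $b\in[k,N]$. Choosing $I_s$ with left end $i-1$ and $\int_{I_s}\theta\le0$ gives $T^{\mathrm I}_k\le\bar e(s)$. In the same way the second formula gives $T_k^{\mathrm I}\ge\bar e(s')$ for some $s'$. The assertion follows from the continuity of $\bar e$. $\square$

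Since $1+\int_1^s2v\,\mathrm dv=s^2$, Cauchy's inequality yields

$$(T_k^{\mathrm I}-\theta_k)^2\le e_k^2+\int_1^N\frac{\tilde e(v)^2}{2v}\,\mathrm dv.\tag{A.1}$$

For a convex function $\varphi\ge0$, Jensen's inequality gives $\varphi\{\bar e(s)\}\le\varphi(e_k)+\int_1^N\varphi\{\tilde e(v)\}v^{-1}\,\mathrm dv$. Therefore

$$E[\varphi(T_k^{\mathrm I}-\theta_k)]\le(1+\log N)\max_jE[\varphi(e_j)].\tag{A.2}$$

### A.2. Proof of theorem 1

By scaling, let $\sigma=1$. The upper bound for $T^{\mathrm I}$ follows from inequality (A.1), because $E[\tilde e(v)^2]\le1$. Inequality (2.2) gives $\rho(T^{\mathrm R},\mathcal E_1)\le N$. Equality is attained at $k=N$ if $\theta=0$ and $e$ is $\sqrt N$ times a uniformly chosen co-ordinate vector.

For the lower bound, take $t>0$ and define, for $1\le j\le N-1$,

$$\theta^j_k=-t\quad(k\le j),\qquad\theta_k^j=t\quad(k>j).\tag{A.3}$$

For $1\le i<j\le N-1$ and $m=j-i$, let $z^{ij}=z^{ji}$ agree with both $\theta^i$ and $\theta^j$ outside $\{i+1,\dots,j\}$, and put

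$$z^{ij}_{i+r}=t\Big(1-\frac{2r-1}m\Big),\qquad r=1,\dots,m.$$

Then

$$|z^{ij}_{i+r}-\theta^i_{i+r}|=|z^{ij}_{j+1-r}-\theta^j_{j+1-r}|=t(2r-1)/m.\tag{A.4}$$

Define

$$\gamma_m=m^2\Big\{\frac1{(2m-1)^2}-\frac1{(2m+1)^2}\Big\}=\frac{8m^3}{(4m^2-1)^2}\ge\frac1{2m}.$$

Under $\theta^j$, let $Z=z^{ij}$ with probability $\gamma_{|i-j|}/t^2$ for each $i\ne j$, and let $Z=\theta^j$ otherwise. This is a probability distribution for large $t$. By equation (A.4), the mean-squared error at the $r$th index on either side of the jump is at most

$$(2r-1)^2\sum_{m\ge r}\gamma_m/m^2=1.$$

Hence the errors belong to $\mathcal E_1$.

Let $T$ be any correction. For $i<j$ we have $T_{i+1}\le T_j$, and so

$$(T_{i+1}-t)^2+(T_j+t)^2\ge2t^2.$$

The first term is a squared error under $\theta^i$ and the second is a squared error under $\theta^j$. Both parameters assign the weight $\gamma_{j-i}/t^2$ to $z^{ij}$. Consequently

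$$2(N-1)\,\rho(T,\mathcal E_1)\ge\sum_{j=1}^{N-1}E_{\theta^j}[(T_j+t)^2+(T_{j+1}-t)^2]\ge2\sum_{i<j}\gamma_{j-i},$$

which gives

$$\rho(T,\mathcal E_1)\ge\sum_{m=1}^{N-1}\Big(1-\frac m{N-1}\Big)\frac1{2m}\ge\frac12\log N-\frac12.$$

To obtain unbiased initial estimates, multiply the probabilities of the $z^{ij}$ by $1-\varepsilon$. On the remaining event, let $e$ be the constant vector that makes $E[e]=0$. This vector is $O(1/t)$, so the errors belong to $\mathcal E_1$ for large $t$. The lower bound is multiplied by $1-\varepsilon$, and we let $\varepsilon\to0$.

### A.3. Proof of theorem 2

Again let $\sigma=1$. We have $P(e_j^2>v)\le\exp(-v/2)$, and hence $E[(e_j^2-v)_+]\le2\exp(-v/2)$. Inequality (A.2) with $\varphi(u)=(u^2-v)_+$ gives

$$E[(T_k^{\mathrm I}-\theta_k)^2]\le v+2(1+\log N)\exp(-v/2).$$

The choice $v=2\log(1+\log N)$ proves the upper bound. In the same way, inequality (2.2) gives $\rho(T^{\mathrm R},\mathcal E_2)\le2\log N+2$. This is attained asymptotically for $\theta=0$ and independent errors, since then $T_N^{\mathrm R}=\max_je_j$.

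The lower bound is proved in three steps. Fix an integer $M\ge2$, and let $L$ be the largest integer with $L^{4L}\le N-1$, so that $\log L\sim\log\log N$. Put

$$B=L^4,\qquad t^2=2(1-1/M)\log L,$$

and use the vectors (A.3).

*Step 1: hiding the jump among $M$ candidates.* Draw $J$ uniformly from $\{1,\dots,B^L\}$ and, independently, $l$ uniformly from $\{1,\dots,L\}$. Partition $\{1,\dots,B^L\}$ into consecutive blocks of length $B^l$, and let $I$ be the block that contains $J$. Draw $M-1$ further points independently and uniformly from $I$. Let $S$ be the set consisting of these points and $J$.

We define a vector $z$ from $(l,I,S)$. For $k\notin I$, let $z_k$ be the common value of $\theta_k^j$, $j\in I$. For $k\in I$, let $z_k=\theta_k^j$, where $j$ is the smallest element of $S$ with $|k-j|<B^{l-1}$. If there is no such element, let $z_k=0$.

Given $J$, the error $|z_k-\theta_k^J|$ is $0$, $t$ or $2t$. The value $t$ requires $B^{l-1}\le|k-J|<B^l$, which holds for at most one $l$. It therefore has probability at most $1/L$. The value $2t$ requires one of the further points to lie at distance less than $B^{l-1}$ from $k$. This has probability at most $2M/B$.

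*Step 2: making the marginals exactly normal.* Let $\phi$ be the standard normal density and $\kappa=\int_{-M}^M\phi$. Let $\xi$ be independent of the preceding variables, with density $\phi/\kappa$ on $[-M,M]$. The density of $u+\xi$ is at most $\kappa^{-1}\exp(u^2/2+|u|M)\,\phi$. Hence, given $J=j$, the density $f_{jk}$ of $z_k+\xi-\theta_k^j$ satisfies

$$f_{jk}\le\kappa^{-1}\big\{1+L^{-1/M}\exp(tM)+2ML^{-4/M}\exp(2tM)\big\}\phi.$$

The expression in braces tends to 1, so $\kappa^2f_{jk}\le\phi$ for all $j$ and $k$ when $N$ is large.

Now toss an independent coin. With probability $\kappa^2$, set $Z_k=z_k+\xi$ for all $k$. Otherwise set $Z=\theta^J+e$, where the $e_k$ are drawn independently from the densities $(\phi-\kappa^2f_{Jk})/(1-\kappa^2)$. Given $J$, every co-ordinate of $Z-\theta^J$ is then exactly standard normal.

*Step 3: the risk.* Truncating a correction $T$ to $[-t,t]$ preserves its order and does not increase any error. After truncation, $\sum_{j\in S}(T_{j+1}-T_j)\le2t$. Moreover,

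$$\tfrac12\{(T_J+t)^2+(T_{J+1}-t)^2\}\ge\{t-\tfrac12(T_{J+1}-T_J)\}^2.$$

Consider the event that the coin selects the first case and $S$ has $M$ elements. Its probability is at least $\kappa^2(1-M^2/B)$. On this event, given $(l,I,S,\xi)$, the vector $Z$ is fixed and $J$ is uniform on $S$. By Jensen's inequality, the conditional mean of the right-hand side is at least $t^2(1-1/M)^2$. Therefore

$$\rho(T,\mathcal E_2)\ge2\kappa^2(1-M^2/B)(1-1/M)^3\log L.$$

Letting first $N\to\infty$ and then $M\to\infty$ completes the proof.

### A.4. Proof of theorem 3

For part (a), fix $k$. For $i\le k$, put $U_i=(w^{ik})^{\mathrm T}e$ and $v_i=(w^{ik})^{\mathrm T}\Sigma w^{ik}$. Since $w^{ik}$ is a probability vector on indices not exceeding $k$, we have $(w^{ik})^{\mathrm T}\theta\le\theta_k$. Taking $j=k$ in definition (2.4) gives

$$T_k^\Sigma-\theta_k\le\max_{i\le k}U_i.$$

For $i<i'\le k$, the vector $w^{i'k}$ is feasible in the convex problem that defines $w^{ik}$. Hence $v_i\le v_{i'}\le\Sigma_{kk}$, and the first-order condition for the minimum yields

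$$(w^{ik})^{\mathrm T}\Sigma w^{i'k}\ge v_i=\min(v_i,v_{i'}).\tag{A.5}$$

Slepian's (1962) inequality states that, if two centred normal vectors have the same variances and the covariances of the first are at least those of the second, then the maximum of the first is stochastically no larger than the maximum of the second. We compare $(U_i)$ with $(W(v_i))$, where $W$ is standard Brownian motion. By inequality (A.5) and the reflection principle,

$$P\Big(\max_iU_i>u\Big)\le P\Big\{\max_{v\le\Sigma_{kk}}W(v)>u\Big\}=2P(e_k>u).$$

Taking $i=k$ in definition (2.4) gives $T_k^\Sigma-\theta_k\ge\min_{j\ge k}(w^{kj})^{\mathrm T}e$, and the same argument bounds the lower tail.

Under the assumption of remark 4, inequality (A.5) gives $E[(U_{i'}-U_i)^4]\le(v_{i'}-v_i)^2$ for $0\le i<i'\le k$, where $U_0=v_0=0$. By theorem 12.2 of Billingsley (1968), these bounds imply $P(\max_i|U_i|\ge u)\le Cv_k^2/u^4$ with an absolute constant $C$. Integrating, and treating the lower tail in the same way, proves the remark.

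For part (b), take independent errors with standard deviations $2^k$, and suppose that $T$ satisfies inequalities (3.1) with a constant $c<2$. Write $\Phi$ for the standard normal distribution function, and choose $\lambda>0$ with $c\,\Phi(-\lambda)<1-c/2$. Let $P_0$ correspond to $\theta=0$, and let $P_j$ correspond to $\theta_k=\lambda2^jI(k\ge j)$, $1\le j\le N$.

The event $A=\{T_N\le0\}$ implies $T_j\le0$ for every $j$. Hence

$$P_0(A)\ge1-c/2,\qquad P_j(A)\le c\,\Phi(-\lambda).\tag{A.6}$$

However, the mixture $\bar P=N^{-1}\sum_{j=1}^NP_j$ satisfies

$$E_0\Big[\Big(\frac{\mathrm d\bar P}{\mathrm dP_0}\Big)^2\Big]\le\frac1{N^2}\sum_{i,j}\exp\big(\tfrac43\lambda^22^{-|i-j|}\big)=1+O(1/N).$$

Thus $|\bar P(A)-P_0(A)|=O(N^{-1/2})$, which contradicts inequalities (A.6) for large $N$.

### A.5. Proof of theorem 4

*Lower bounds.* Fix an infinitely differentiable function $\psi$ with support in $(0,1)$ such that $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]$. Choose $c_0\in(0,1]$ with $c_0\|\psi^{(r)}\|_\infty\le\frac12$ for $1\le r\le s$. Define

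$$\ell_0=1,\qquad A_l=c_0\ell_l^s,\qquad\ell_{l+1}=A_l/4,$$

and let $L$ be the largest $l$ with $A_l\ge\sigma$. Since $\log(1/\ell_{l+1})=s\log(1/\ell_l)+\log(4/c_0)$, we have $L\asymp\log(1/\sigma)$ for $s=1$ and $L\asymp\log\log(1/\sigma)$ for $s\ge2$.

Construct a binary tree of half-open intervals with root $[0,1)$. An interval of generation $l$ has length $\ell_l$. Its children are the two intervals of length $\ell_{l+1}$ that adjoin its midpoint, and they lie in its middle half. For an interval $I=[a,a+\ell_l)$ of generation $l\le L$, put $\psi_I(y)=A_l\,\psi\{(y-a)/\ell_l\}$. With independent uniform signs $\xi_I$, define

$$F_\xi(y)=y+\sum_I\xi_I\psi_I(y).$$

At any $y$, at most one term of the sum has a non-zero derivative of a given positive order. The choice of $c_0$ therefore ensures that $F_\xi\in\mathcal F_s$.

The signs also select a path through the tree. Let $I_0$ be the root, and let $I_{l+1}$ be the left child of $I_l$ if $\xi_{I_l}=1$ and the right child otherwise. Let $y_\xi$ be the midpoint of $I_{L+1}$, and put $p_\xi=F_\xi(y_\xi)$. The point $y_\xi$ lies in the middle half of every $I_l$.

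Take disjoint events $\Omega_0,\dots,\Omega_L$, independent of $\xi$, with $P(\Omega_l)=\sigma^2/(4A_l^2)$. These probabilities sum to less than 1, because $A_L\ge\sigma$ and $A_{l+1}\le A_l/4$. On $\Omega_l$, obtain $\hat F$ from $F_\xi$ by replacing $\xi_{I_l}$ by $1$ on the left half of $I_l$ and by $-1$ on the right half. Outside these events let $\hat F=F_\xi$.

On $\Omega_l$ the error is at most $2A_l$ in absolute value, and it vanishes outside the half of $I_l$ that does not contain $I_{l+1}$. These halves are disjoint for different $l$. Hence, for every $\xi$, all pointwise mean-squared errors are at most $\sigma^2$.

For fixed $l$, pair the sign vectors that differ only in $\xi_{I_l}$. On $\Omega_l$ the two members of a pair produce the same $\hat F$. Mark their points and levels by $+$ and $-$ according to this sign. Then

$$A_l/8\le y_--y_+\le A_l/2,\qquad p_+-p_-\ge2A_l-\tfrac32(y_--y_+)\ge A_l.$$

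A non-decreasing $Q$ has $Q(p_-)\le Q(p_+)$, although the respective targets are $y_->y_+$. The mean of the two squared errors is therefore at least $(A_l/16)^2$. Averaging over $\xi$ gives

$$E[\{Q(p_\xi)-y_\xi\}^2]\ge\sum_{l=0}^L\frac{\sigma^2}{4A_l^2}\,\frac{A_l^2}{256}=\frac{(L+1)\sigma^2}{1024}.$$

Some fixed $\xi$ has at least this risk, and for this $\xi$ the level $p_\xi$ is not random. Similarly, a non-decreasing estimate $\tilde F$ of $F$ has $\tilde F(y_+)\le\tilde F(y_-)$, although $p_+-p_-\ge A_l$, and the same bound follows.

*Upper bounds.* It suffices to construct an estimate $\tilde F$ of $F$ with the stated risk such that $\tilde F(y)-y/16$ is non-decreasing. Indeed, $Q(p)=\int_0^1I\{\tilde F(y)\le p\}\,\mathrm dy$ is then non-decreasing and satisfies

$$|Q\{F(y)\}-y|\le16\,|\tilde F(y)-F(y)|.$$

For $s=1$, let $N=\lceil1/\sigma\rceil$. Apply $T^{\mathrm I}$ to the values of $\hat F(y)-y/2$ at the points $k/N$, extend the result as a step function, and add $y/2$. The discretization error is at most $\sigma$, so theorem 1 gives the bound.

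For $s\ge2$, put $n_0=2$, $n_{l+1}=\lfloor3n_l/2\rfloor$ and $\delta_l=2^{-n_l}$. We define $\tilde F_l$ by linear interpolation of its values on the grid with spacing $\delta_l$. On the initial grid of five points, sort the values $\hat F(y)-y/2$ and then add $y/2$. At a point $y$ of grid $l+1$, let $\tilde F_{l+1}(y)$ be the point nearest to $\hat F(y)$ in the interval

$$[\tilde F_l(y)-\delta_l^2/8,\ \tilde F_l(y)+\delta_l^2/8].\tag{A.7}$$

Stop at the first index $L$ with $\delta_L^2\le\sigma$, and put $\tilde F=\tilde F_L$. Then $L=O\{\log\log(1/\sigma)\}$.

The slopes of $\tilde F_0$ are at least $\frac12$. Step $l$ reduces the smallest slope by at most $\delta_l^2/(4\delta_{l+1})\le\delta_l^{1/2}/4$. Since $n_l\ge l+2$, we have $\sum_l\delta_l^{1/2}<7/4$. All slopes of $\tilde F$ therefore exceed $1/16$.

Fix $y$ and a nested sequence of closed grid cells that contain it. Let $\Delta_l$ be the larger absolute error of $\tilde F_l$ at the two ends of the $l$th cell. Because $|F''|\le1$, we have $|\tilde F_l-F|\le\Delta_l+\delta_l^2/8$ on this cell. At every point of the cell, interval (A.7) is thus within distance $\Delta_l$ of the true value. It follows that $\Delta_{l+1}$ is at most the maximum of $\Delta_l$ and the absolute initial errors at the two ends of the next cell.

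Hence $\Delta_L$ is bounded by the largest absolute initial error at $2L+5$ fixed points, and $E[\Delta_L^2]\le(2L+5)\sigma^2$. The inequality $|\tilde F(y)-F(y)|\le\Delta_L+\sigma/8$ completes the proof.

### A.6. Proof of theorem 5

For part (a), take $\sigma^2>R(n)$ and an estimate whose risk is at most $\sigma^2$. Compute it on $2r-1$ disjoint subsamples of size $n$, and let $Z=\theta+e$ be the co-ordinatewise median. If $e_k^2>v$, at least $r$ of the estimates have squared error above $v$. Hence $P(e_k^2>v)\le(4\sigma^2/v)^r$, and

$$E[(e_k^2-8\sigma^2)_+]\le\frac{8\sigma^2\,2^{-r}}{r-1}.$$

By inequality (A.2), $T^{\mathrm I}(Z)$ has risk at most $8\sigma^2\{1+(1+\log N)2^{-r}\}\le16\sigma^2$.

For part (b), the parameter is an integer $J\in\{0,\dots,N-1\}$, written with $D$ binary digits. The targets are $\theta_k=I(J\le k-1)$. These are the quantiles at the levels $(k-\frac12)/N$ of a binary variable that equals 0 with probability $J/N$. Each observation reveals each digit of $J$ independently with probability $1-\varepsilon^{1/n}$. After $mn$ observations, the digits are therefore missing independently with probability $\varepsilon^m$.

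To estimate $\theta_k$ from $n$ observations, replace the missing digits by those of $k-1$ and compare the result with $k-1$. The answer is correct if $J=k-1$. Otherwise it is correct whenever the leading digit in which $J$ and $k-1$ differ has been revealed. Thus $R(n)\le\varepsilon$.

Now let $J$ be uniform, and let $T$ be an ordered estimate from $mn$ observations. Truncate it to $[0,1]$ and put $T_0=0$. Since $\varepsilon^m\ge1/D$, some digit is missing with probability at least $1-\exp(-1)>\frac12$. In that case $J$ is conditionally uniform on at least two values, so the conditional mean of $T_{J+1}-T_J$ is at most $\frac12$. Since

$$T_J^2+(1-T_{J+1})^2\ge\tfrac12\{1-(T_{J+1}-T_J)\}^2,$$

Jensen's inequality shows that the left-hand side has conditional mean at least $\frac18$. Its unconditional mean is therefore at least $\frac1{16}$, and it is at most twice the maximal risk of $T$. This gives $R^\uparrow(mn)\ge1/32$.
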